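\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand{\W}[1]{\textsf{W[#1]}}
\newcommand{\fpt}{\textsf{FPT}}
\newcommand{\xnlp}{\textsf{XNLP}}
\newcommand{\seq}{\textup{seq}$\varphi$}
\newcommand{\val}{\mathsf{val}}
\newcommand{\load}{\mathsf{load}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\EPP}[3]{\begin{center}\begin{tabular}{lp{0.76\textwidth}}\toprule
\multicolumn{2}{l}{\textsc{#1}}\\ \midrule
\textbf{Input:}&#2\\ \textbf{Question:}&#3\\ \bottomrule\end{tabular}\end{center}}

\begin{document}

\title{Controlling Sequential Thiele Rules:\\ W[P]-Hardness \& Elections with Few Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang (2023) proved that the eight standard control problems are \textsf{NP}-hard, \W1-hard, or \W2-hard for large classes of sequential Thiele rules, and asked whether candidate control is fixed-parameter tractable in the number~$n$ of votes. We strengthen this classification and answer the question for sequential PAV and sequential Chamberlin--Courant. As in Yang's reductions, ties are broken by a linear order supplied with the instance.

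First, for every nonlinear Thiele function, all eight problems are \W{P}-hard with respect to the number~$\ell$ of additions or deletions, even with one distinguished candidate. They are \W{P}-complete if scores can be compared in polynomial time. For linear functions they lie in \W{SAT}. Second, the four candidate control problems, parameterized by~$n$, are fixed-parameter tractable for sequential Chamberlin--Courant but \xnlp-complete for sequential PAV. For the latter rule they are \W2-hard with respect to $n+\ell$. We solve them in time $f(n)\cdot m^{O(2^n/\sqrt n)}$, where~$m$ is the number of candidates, and show that this exponent is optimal up to a constant factor under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

The chair of an election may try to influence its outcome by adding or deleting a few voters or candidates. The goal is either to bring some distinguished candidates into the winning committee (constructive control) or to keep them out (destructive control). The computational cost of finding such an action is a standard measure of how well a rule resists it~\cite{BTT}. Parameterized complexity refines this measure by asking whether the resistance survives when the chair's budget, or the electorate, is small.

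We study these questions for sequential Thiele rules, which build a committee greedily from approval ballots. The best known are sequential proportional approval voting (seqPAV) and sequential approval-based Chamberlin--Courant voting (seqABCCV). Yang~\cite{Yang23} showed that both resist all eight standard types of control. Those results are lower bounds, and for candidate deletion they leave fixed-parameter tractability in the budget open. We determine the exact complexity with respect to the budget and, for candidate control, with respect to the number of votes. Table~\ref{tab-summary} gives an overview.

\begin{table}[ht]
\caption{Control for seqPAV and seqABCCV. Here $\ell$ is the budget, $n$ the number of votes, $m$ the number of candidates, and $k$ the committee size. The first row gives the hardness with respect to~$\ell$ recorded in~\cite{Yang23}; $^*$ means seqPAV only, and $^\dagger$ means unboundedly many distinguished candidates. All our lower bounds hold with one distinguished candidate.}
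\label{tab-summary}
\centering\footnotesize\medskip
\begin{tabular}{lcccccccc}\toprule
&CCAV&CCDV&CCAC&CCDC&DCAV&DCDV&DCAC&DCDC\\ \midrule
\cite{Yang23}&\W1&\W2&\W2&\textsf{NP}&\W1$^*$&\W2$^\dagger$&\W1&\textsf{NP}\\
here&\multicolumn{8}{c}{all \W{P}-complete with respect to $\ell$ (Thm.~\ref{thm-wp})}\\ \bottomrule
\end{tabular}

\medskip
\begin{tabular}{lll}\toprule
CCAC, CCDC, DCAC, DCDC&seqPAV&seqABCCV\\ \midrule
parameter $n$&\xnlp-complete (Cor.~\ref{cor-pav})&\fpt\ (Thm.~\ref{thm-fpt})\\
parameter $n+\ell$&\W2-hard (Thm.~\ref{thm-few})&\fpt\\
parameter $n+k$&\fpt\ (Thm.~\ref{thm-fpt})&\fpt\\
best exponent of $m$ in terms of $n$&$\Theta(2^n/\sqrt n)$ under ETH (Cor.~\ref{cor-pav})&$O(1)$\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Related Works and Our Main Contributions}

Constructive control goes back to Bartholdi, Tovey, and Trick~\cite{BTT}, and destructive control to Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR}. Liu et al.~\cite{LFZL} gave parameterized lower bounds for single-winner approval voting. Meir et al.~\cite{MPRZ} considered control in multiwinner elections, and Yang~\cite{Yang19} treated constructive control for several nonsequential approval-based rules.

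The closest work is that of Yang~\cite{Yang23}, whose model we use. Its first theorem states that constructive control by adding voters is \W1-hard in~$\ell$, for each constant committee size, whenever the first increment of the Thiele function exceeds all later ones. The other seven problems are treated under various conditions on the increments. The paper ends by asking whether its hard candidate control problems are fixed-parameter tractable in the number of votes.

Fitzsimmons, Hassan, and Hemaspaandra~\cite{FHH} proved that computing the winning committee is \textsf{P}-hard for sequential Thiele rules with $\omega(1)=1$ and rational $\omega(2)<2$. Their reduction from lexicographically first maximal independent set shows that these rules can carry out general computations. Our first theorem rests on the same phenomenon, but needs a simulation that withstands every action of the chair and works for every nonlinear~$\omega$. From~\cite{FHH,Yang23} we also take the device of giving candidates equally many approvals, so that the rule prefers candidates with disjoint supporters.

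Candidate control with few voters was studied for single-winner rules by Chen et al.~\cite{CFNT}. For greedy participatory budgeting rules, Faliszewski et al.~\cite{FJK} and Schierreich and Sornat~\cite{SS} obtained hardness of candidate control with constantly many voters. That hardness comes from project costs, which are absent here.

Our contributions are the following.
\begin{enumerate}
\item[(1)] For every nonlinear Thiele function, all eight problems are \W{P}-hard with respect to~$\ell$. So is approximating the required budget within any computable function. Nonlinearity cannot be dropped unless $\W{SAT}=\W{P}$.
\item[(2)] The reduction for (1) uses large committees, so it does not subsume the results of~\cite{Yang23} for small~$k$. For each constant~$k$, a short separate argument raises the first theorem of~\cite{Yang23} to \W2-hardness, assuming only $\omega(1)>0$.
\item[(3)] For every strictly concave Thiele function, the four candidate control problems are \xnlp-hard with respect to~$n$, and \W2-hard with respect to $n+\ell$. For seqPAV we add membership in \xnlp\ and an algorithm whose exponent matches our ETH lower bound up to a constant factor. For seqABCCV the problems are \fpt\ with respect to~$n$.
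\end{enumerate}

\section{Preliminaries}

We write $[i]=\{1,\dots,i\}$. For the classes $\fpt\subseteq\W1\subseteq\W2\subseteq\dots\subseteq\W{SAT}\subseteq\W{P}$ and the Exponential Time Hypothesis (ETH), see~\cite{FG}. The class \xnlp\ consists of the problems solvable nondeterministically in time $f(\kappa)|I|^{O(1)}$ and, simultaneously, space $f(\kappa)\log|I|$. Here~$I$ is the instance, $\kappa$ is the parameter, and~$f$ is computable. Hardness for \xnlp\ refers to parameterized logspace reductions and implies \W{$t$}-hardness for all~$t$~\cite{BGNS}.

\subsection{Approval-Based Multiwinner Voting}

An election $(C,V)$ has a set~$C$ of candidates and a multiset~$V$ of votes. A vote, or voter, is the set of candidates it approves, and $V(c)$ denotes the votes approving~$c$. A \emph{Thiele function} is a nondecreasing $\omega:\mathbb N\to\mathbb R$ with $\omega(0)=0$. Put $\Delta(i)=\omega(i+1)-\omega(i)$. The $\omega$-Thiele rule~$\varphi$ gives a committee~$w$ the score $\sum_{v\in V}\omega(|v\cap w|)$. The \emph{margin} of a candidate $c\notin w$ is thus
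\[\sum_{v\in V(c)}\Delta(|v\cap w|).\]
The rule \seq\ starts from $w=\emptyset$ and, in each of~$k$ rounds, selects a candidate of maximum margin. Among tied candidates it takes the first in a linear order~$\rhd$, which is part of the instance. Approval voting has $\Delta(i)=1$, PAV has $\Delta(i)=1/(i+1)$, and ABCCV has $\Delta(0)=1$ and $\Delta(i)=0$ for $i\ge1$.

We call $\omega$ \emph{linear} if $\Delta$ is constant, and \emph{strictly concave} if $\Delta$ is strictly decreasing. We call it \emph{effective} if the sign of $\sum_{i=0}^t a_i\Delta(i)$ can be computed in polynomial time from integers $a_0,\dots,a_t$ given in unary. The three functions above are effective. Throughout, $\omega$ is fixed, and effectiveness is needed only for upper bounds.

\subsection{Problem Formulations}

An instance of a control problem contains an election $(C,V)$, an order~$\rhd$, a committee size $k\le|C|$, a nonempty set $J\subseteq C$ of distinguished candidates, and a budget~$\ell$. The chair may make at most~$\ell$ \emph{edits} of one of the following kinds.
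\begin{description}
\item[AV] Add a vote from a given multiset~$U$ of unregistered votes.
\item[DV] Delete a vote of~$V$.
\item[AC] Add a candidate from a given set~$D$ of unregistered candidates. The votes and~$\rhd$ are given over $C\cup D$.
\item[DC] Delete a candidate of $C\setminus J$. Here $\ell\le|C|-k$.
\end{description}
Votes are always restricted to the candidates that are present. For each kind X, the problem CCX-\seq\ asks whether the chair can make the winning committee contain~$J$, and DCX-\seq\ asks whether the chair can make it disjoint from~$J$. The four problems of kinds AC and DC are the \emph{candidate control problems}. For them, $n=|V|$, and~$m$ counts all candidates, registered or not.

\subsection{Useful Hardness Problems}

\textsc{Weighted Circuit Satisfiability} asks whether a Boolean circuit accepts an input with exactly~$\kappa$ ones. With respect to~$\kappa$ it is \W{P}-complete, and its restriction to formulas is \W{SAT}-complete. A problem lies in \W{P} if it can be solved in polynomial time after guessing $O(\kappa\log|I|)$ bits~\cite{FG}.

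\textsc{Red-Blue Dominating Set} (RBDS) asks, for a bipartite graph with sides~$R$ and~$B$, whether at most~$\kappa$ vertices of~$B$ dominate~$R$. It generalizes \textsc{Dominating Set}. Hence it is \W2-hard with respect to~$\kappa$~\cite{FG} and, under ETH, has no $f(\kappa)|I|^{o(\kappa)}$-time algorithm for any computable~$f$~\cite{CHKX}.

The next problem lets us derive several lower bounds from one reduction. A \emph{clause} is a set $\Gamma\subseteq[K]\times\{0,\dots,N\}$. A vector $x\in\{0,\dots,N\}^K$ \emph{satisfies}~$\Gamma$ if $(i,x_i)\in\Gamma$ for some~$i$.

\EPP{Nondecreasing Satisfiability (NDS)}
{Positive integers $K,N$ in unary, and nonempty lists $\mathcal C_1,\dots,\mathcal C_s$ of clauses.}
{Are there vectors $x^1\le\dots\le x^s$ (coordinatewise) in $\{0,\dots,N\}^K$ such that each $x^j$ satisfies all clauses of $\mathcal C_j$?}

\begin{lemma}\label{lem-nds}
NDS is \xnlp-hard with respect to~$K$. For $s=1$ it is \W2-hard with respect to~$K$ and, under ETH, has no $f(K)|I|^{o(K)}$-time algorithm.
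\end{lemma}

\begin{proof}
Bodlaender et al.~\cite[Theorem~3.8]{BGNS} proved that the following problem, \textsc{Accepting NNCCM}, is \xnlp-complete with respect to~$K$. There are~$K$ counters with values in $\{0,\dots,N\}$, initially zero, and a sequence of checks $(i,i',y,y')$, with all integers in unary. Before each check, any counters may be increased. The check fails if counter~$i$ equals~$y$ and counter~$i'$ equals~$y'$. The question is whether all checks can be passed. This is NDS with one list per check, consisting of the clause $\{(i,x):x\ne y\}\cup\{(i',x):x\ne y'\}$.

Given an RBDS instance, number the blue vertices $0,\dots,N$, and put $K=\kappa$ and $s=1$. For every red vertex, with neighborhood~$Y$, take the clause $[K]\times Y$. A vector satisfies all clauses exactly when its entries dominate~$R$.
\end{proof}

\section{Control with a Small Budget}

In this section we let the rule evaluate a circuit, one node per round. This requires a selected candidate to put certain others at a disadvantage. If the first change of~$\Delta$ is a decrease, shared votes do that directly. If it is an increase, shared votes help, and we obtain the same effect by helping everyone else.

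\begin{theorem}\label{thm-wp}
Let $\varphi$ be an $\omega$-Thiele rule with $\omega$ nonlinear, and let~$j$ be the least integer with $\Delta(j)\ne\Delta(0)$. Each of the eight control problems for \seq\ is \W{P}-hard with respect to~$\ell$, even if $|J|=1$ and every vote approves at most $j+1$ candidates. If~$\omega$ is effective, the problems are \W{P}-complete.
\end{theorem}

\begin{proof}
For membership, guess the edits and run the rule. For hardness, put
\[\alpha=\Delta(0),\qquad\beta=\Delta(j),\qquad\delta=\beta-\alpha\ne0,\qquad\gamma=\max\{\alpha,\beta\}>0.\]
Take an instance of \textsc{Weighted Circuit Satisfiability} with at least $\kappa\ge1$ input nodes. By attaching a counting circuit, we may assume that only inputs with exactly~$\kappa$ ones can be accepted. We may also assume that every gate is a NOR gate with one or two predecessors, that the nodes $1,\dots,t$ are in topological order, and that~$t$ is the output gate.

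Set $\ell=\kappa$ and fix an integer $L\ge\ell$. We construct an instance in which~$\ell$ edits suffice if the circuit is satisfiable, and~$L$ edits do not suffice otherwise. The theorem needs only $L=\ell$.

\smallskip\noindent\emph{Core candidates.}
For each node~$i$ we create a group~$Y_i$ of $L+1$ candidates with label~$0$ and $L+1$ with label~$1$, subject to the following exceptions.
\begin{itemize}
\item An input node~$i$ has only one candidate with label~$0$, called~$x_i$. In the AC problems, its group has an additional, unregistered candidate~$z_i$ with label~$1$.
\item In the constructive problems, $Y_t$ has only one candidate with label~$1$. In the destructive problems, it has only one with label~$0$. This candidate is~$p$, and $J=\{p\}$.
\end{itemize}
We also create~$L$ \emph{fillers}. Group members and fillers are the \emph{core candidates}.

Let $\Lambda=6t+1$. For $u\in Y_i$, let $b(u)=6(t-i+1)+1$ if~$i$ is a gate and~$u$ has label~$1$, and let $b(u)=6(t-i+1)$ otherwise. Fillers have $b(u)=0$. Since node~$1$ is an input, $b(u)\le6t$ always. For distinct core candidates define
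\[\mu(u,u')=\begin{cases}
\Lambda&\text{if they are in the same group,}\\
2&\text{if both have label $1$ and their nodes are joined by a wire,}\\
0&\text{otherwise.}
\end{cases}\]
For a set~$w$ of core candidates and a core candidate $u\notin w$, the \emph{value} of~$u$ is the integer
\[\val(u,w)=b(u)-\sum_{u'\in w}\mu(u,u').\]

\smallskip\noindent\emph{Votes.}
Put $(b',\mu')=(\Lambda-b,\mu)$ if $\delta<0$, and $(b',\mu')=(1+b,\Lambda-\mu)$ if $\delta>0$. In both cases $b'\ge1$ and $\mu'\ge0$. Choose an integer $M=O(L)$ with $M|\delta|>2L\gamma$. We create the following \emph{main votes}, along with new candidates called \emph{anchors}. Each vote receives its own anchors.
\begin{itemize}
\item For each pair $\{u,u'\}$ of core candidates, there are $M\mu'(u,u')$ votes, each approving~$u$, $u'$, and $j-1$ anchors.
\item For each core candidate~$u$, there are $Mb'(u)$ votes, each approving~$u$ and~$j$ anchors.
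\item For each core candidate~$u$, there are one or more votes~$\{u\}$, so that all core candidates have the same number~$d$ of approvals.
\end{itemize}
Let~$Z$ be the set of anchors and~$n_0$ the number of main votes. For every subset of~$Z$ of size~$1$ or $j+1$, we create~$Q$ votes approving exactly that subset. Here $Q=O(n_0+L)$ satisfies $(Q-L)\gamma_0>(n_0+L)\gamma$, where~$\gamma_0$ is the least positive number in $\{\alpha,\beta\}$.

Every core candidate~$u$ has a \emph{private vote}: a main vote that approves no other core candidate and contributes~$\gamma$ to the margin of~$u$ once all anchors are selected. Indeed, votes of the second kind contribute~$\beta$, and those of the third kind contribute~$\alpha$. In the AV problems, for each input node we pick a candidate with label~$1$ and put a copy of its private vote into~$U$.

Let $k=|Z|+t$. The order~$\rhd$ starts with the anchors. Within an input group, $z_i$ comes first if it exists, then~$x_i$, then the rest. As $j,\alpha,\beta$ are constants, the construction takes time polynomial in $t+L$.

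\begin{claim}\label{claim-circuit}
After any set of at most~$L$ edits, the rule selects all present anchors, then one member of each of $Y_1,\dots,Y_t$ in this order, and then only fillers. The label selected at each gate is the NOR of the labels selected at its predecessors.
\end{claim}

\noindent\emph{Proof of Claim~\ref{claim-circuit}.}
Every vote approves at most $j+1$ candidates, so it contributes~$\alpha$ or~$\beta$ to each unselected candidate it approves. Hence core candidates have margin at most $(n_0+L)\gamma$.

Suppose that only anchors have been selected and that some anchor remains. If $\alpha>0$, this anchor has margin at least $(Q-L)\alpha$. If $\alpha=0$ and at least~$j$ anchors have been selected, it has margin at least $(Q-L)\beta$. If $\alpha=0$ and fewer than~$j$ have been selected, all margins are zero and~$\rhd$ decides. In every case an anchor is selected next.

Now suppose that the anchors and a set~$w$ of core candidates have been selected. If no vote or anchor has been edited, a present core candidate $u\notin w$ has margin
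\begin{equation}\label{eq-margin}
\alpha d+\delta M\Big(b'(u)+\sum_{u'\in w}\mu'(u,u')\Big)=\theta_{|w|}+M|\delta|\cdot\val(u,w).
\end{equation}
Here $\theta_{|w|}$ equals $\alpha d+\delta M\Lambda$ if $\delta<0$, and $\alpha d+\delta M(1+\Lambda|w|)$ if $\delta>0$. It does not depend on~$u$. The absence of other core candidates does not affect~\eqref{eq-margin}. Adding a vote, deleting a vote, or deleting an anchor changes the contribution of at most one vote to~$u$, and by at most~$\gamma$. So the true margin is within~$L\gamma$ of~\eqref{eq-margin}. By the choice of~$M$, the rule selects a candidate of maximum value.

After at most~$L$ edits, every group is nonempty and every gate has candidates with both labels; recall that~$p$ cannot be deleted. Let~$w$ consist of one member of each of $Y_1,\dots,Y_{i-1}$. Members of~$Y_i$ have value at least $6(t-i)+3$. Fillers and members of later groups have value at most $6(t-i)+1$. Members of earlier groups have value at most $6t-\Lambda=-1$. Thus a member of~$Y_i$ is selected. If~$i$ is a gate with~$q$ predecessors whose selected label is~$1$, then the value for label~$1$ minus the value for label~$0$ is $1-2q$. So label~$1$ is selected exactly when $q=0$.

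Finally, if~$a$ anchors were deleted, then~$a$ rounds remain after~$Y_t$. At most $L-a$ fillers were deleted, so at least~$a$ are present. They have value~$0$, and all other remaining candidates have negative value. This proves the claim.\medskip

By the claim, a set of at most~$L$ edits achieves the chair's goal exactly when the circuit accepts the labels selected at its input nodes.

$(\Rightarrow)$ Let~$S$ be the set of the~$\kappa$ ones of an accepted input. For each $i\in S$ make one edit, according to the problem: add the unregistered vote of node~$i$, delete the private vote of~$x_i$, add~$z_i$, or delete~$x_i$. When the round of an input group arrives, all its members have the same value. Their margins are given by~\eqref{eq-margin}, apart from an edited private vote of that group. Hence a candidate with label~$1$ is selected if $i\in S$, and~$x_i$ is selected otherwise. The chair succeeds.

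$(\Leftarrow)$ If at most~$L$ edits succeed, the circuit accepts some input, and this input has exactly~$\kappa$ ones.
\end{proof}

For seqPAV and seqABCCV we have $j=1$, so votes approving at most two candidates suffice. Taking $L=g(\ell)$ in the proof gives the following.

\begin{corollary}
Let $\omega$ be nonlinear, and let~$g$ be computable with $g(\ell)\ge\ell$. For each of the eight problems, it is \W{P}-hard with respect to~$\ell$ to distinguish instances where~$\ell$ edits suffice from instances where $g(\ell)$ edits do not.
\end{corollary}

The next theorem shows that, unless $\W{SAT}=\W{P}$, Theorem~\ref{thm-wp} covers every Thiele function for which \W{P}-hardness holds.

\begin{theorem}
If $\omega$ is linear, all eight control problems for \seq\ are in \W{SAT} with respect to~$\ell$.
\end{theorem}

\begin{proof}
The rule sorts the present candidates by $\omega(1)|V(c)|$, breaking ties by~$\rhd$, and takes the first~$k$. Introduce a Boolean variable for each possible edit. For $c\in J$, the statement ``$c'$ is present and precedes~$c$'' is a constant, a literal, or a threshold function of literals. Candidate~$c$ wins exactly when fewer than~$k$ of these statements hold. Formulas for threshold functions can be built in polynomial time, so the same is true for the chair's goal. Adding~$\ell$ dummy variables turns ``at most~$\ell$ ones'' into ``exactly~$\ell$ ones''.
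\end{proof}

For constant committee sizes, the following strengthens~\cite[Theorem~1]{Yang23}.

\begin{theorem}
If $\omega(1)>0$, then for every constant $k\ge1$, CCAV-\seq\ is \W2-hard with respect to~$\ell$, even if $|J|=1$.
\end{theorem}

\begin{proof}
We reduce from RBDS with $R\neq\emptyset$. The candidates are the red vertices, $k-1$ dummies, and the distinguished candidate~$p$, which is last in~$\rhd$. Each dummy has $\kappa+1$ registered votes approving it alone. Each blue vertex yields an unregistered vote approving~$p$ and all red vertices not adjacent to that blue vertex. Let $\ell=\kappa$. The dummies always take the first $k-1$ seats. Then~$p$ takes the last seat exactly when it has more approvals than every red vertex, that is, when the blue vertices of the added votes dominate~$R$.
\end{proof}

\section{Candidate Control with Few Voters}

The \emph{type} of a candidate is the set of voters approving it. There are at most~$2^n$ types, and candidates of the same type are selected in the order~$\rhd$. Nevertheless, the way~$\rhd$ interleaves different types can store a lot of information.

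\subsection{Hardness for Strictly Concave Rules}

We turn the rule into a machine that reads tapes written into~$\rhd$. A set of~$2r$ voters suffices to address $\binom{2r}{r}$ tapes, which explains the exponent in the next theorem.

\begin{theorem}\label{thm-few}
Let $\varphi$ be an $\omega$-Thiele rule with $\omega$ strictly concave. Even if $|J|=1$, each of the four candidate control problems for \seq
\begin{enumerate}
\item[(a)] is \xnlp-hard with respect to~$n$;
\item[(b)] is \W2-hard with respect to $n+\ell$; and
\item[(c)] cannot be solved in time $f(n+\ell)\cdot m^{o(\ell+2^n/\sqrt n)}$ for any computable~$f$, unless ETH fails.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from NDS. Given $(K,N,\mathcal C_1,\dots,\mathcal C_s)$, let~$r$ be the least integer with $\binom{2r}{r}\ge K+1$, and put
\[\ell=Ks,\quad d=\ell+1,\quad P=sdN+\ell+1,\quad\rho=2K\ell+\ell+1,\quad T=\rho\sum_{j=1}^s|\mathcal C_j|.\]

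\noindent\emph{Voters and candidates.}
There are $n=2r+18$ voters. The first~$2r$ form a set~$X$, in which we fix distinct $r$-subsets $S_0,\dots,S_K$. The others are $u_1,\dots,u_8$ and $\mathsf A_\sigma,\mathsf B_\sigma,\mathsf C_\sigma,\mathsf G_\sigma,\mathsf H_\sigma$ for $\sigma\in\{0,1\}$.

The candidates are divided among six \emph{stations}. A station has one \emph{tape} for each of its possible inputs, or a single tape if it has no input. A tape is a sequence of candidates, called \emph{cells}. In stations $2$--$5$, each cell carries a \emph{letter}. The voters approving a cell depend on its station, the input of its tape, and its letter as follows, where $i\in\{0,\dots,K\}$ and $a,b,c,g,h\in\{0,1\}$.
\begin{center}
\begin{tabular}{llll}\toprule
station&input&letter&approving voters\\ \midrule
1 (idle)&--&--&$S_0\cup\{u_1,u_2,u_3\}$\\
2 (clock)&--&$a$&$(X\setminus S_0)\cup\{\mathsf A_a,u_4,u_5\}$\\
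3 (program)&--&$(i,g,h)$&$S_i\cup\{\mathsf G_g,\mathsf H_h,u_6\}$\\
4 (register)&$(i,a)$&$b$&$(X\setminus S_i)\cup\{\mathsf A_{1-a},\mathsf B_b,u_7\}$\\
5 (checker)&$(g,b)$&$c$&$S_0\cup\{\mathsf G_{1-g},\mathsf B_{1-b},\mathsf C_c\}$\\
6 (output)&$(h,c)$&--&$(X\setminus S_0)\cup\{\mathsf H_{1-h},\mathsf C_{1-c},u_8\}$\\ \bottomrule
\end{tabular}
\end{center}
The order~$\rhd$ lists the stations from~1 to~6, each station tape by tape, and each tape in its own order.

\smallskip\noindent\emph{The program.}
A \emph{command} is one of the following pairs of consecutive program letters, with $i\in[K]$:
\[\load(i)=(i,0,0)(0,0,0),\qquad\step(i,g,h)=(i,g,h)(i,g,h).\]
A \emph{test} consists of four parts, the first of which is its \emph{opening}:
\begin{enumerate}
\item $\step(i,1,1)$ for each $i\in[K]$;
\item $P-1$ copies of $\step(i,0,0)$ for each $i\in[K]$;
\item $\step(i,1,0)$ for each $i\in[K]$;
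\item $P-1$ copies of $\step(i,0,0)$ for each $i\in[K]$.
\end{enumerate}
So a test has~$2P$ step commands for each~$i$. The program has~$s$ \emph{stages}. Stage~$j$ begins with a block of~$dN$ commands $\load(i)$ for each $i\in[K]$. It continues with~$\rho$ tests for each clause of~$\mathcal C_j$. Number all tests $0,\dots,T-1$, and let~$\Gamma_t$ be the clause of test~$t$. Let~$\Phi$ be the number of letters in the program, and put $k=6\Phi$.

\smallskip\noindent\emph{The tapes.}
Every tape has $\Phi+\ell$ registered cells.
\begin{itemize}
\item The clock tape carries $0101\cdots$. In the AC problems, each of its cells is immediately preceded by an unregistered cell with the opposite letter. There are no other unregistered candidates.
\item The program tape carries the program, followed by~$\ell$ letters $(0,0,0)$.
\item For $i\in[K]$, let~$R_i$ be the register tape with input $(i,1)$, with positions numbered from~$0$. For $0\le t<T$ and $0\le x\le N$, it has a~$1$ at position $2Pt+dx$ if $(i,x)\in\Gamma_t$, and a~$1$ at position $2Pt+P+dx$ if $(i,x)\notin\Gamma_t$. All other cells of station~4 carry~$0$.
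\item The checker tape with input $(1,1)$ is the \emph{counting tape}. It repeats the word $10^{K-1}$. All other cells of station~5 carry~$0$.
\item The output tapes with inputs $(1,1)$ and $(1,0)$ are the \emph{success tape} and the \emph{failure tape}.
\end{itemize}
Let $J=\{p\}$. In the constructive problems, $p$ is the $T$-th cell of the success tape. In the destructive problems, it is the $((2K-1)T+1)$-th cell of the failure tape.

We divide the~$k$ rounds into~$\Phi$ \emph{phases} of six rounds. To \emph{read} a tape means to select its first present, unselected cell.

\begin{claim}\label{claim-phase}
After any set of at most~$\ell$ edits, round~$e$ of each phase reads a tape of station~$e$, namely the tape whose input agrees with the letters read earlier in that phase.
\end{claim}

\noindent\emph{Proof of Claim~\ref{claim-phase}.}
The \emph{count} of a voter is the number of selected candidates it approves. We use induction, and also show that after~$\tau$ phases the voters in~$X$ have count~$2\tau$ and the others have count~$\tau$.

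Consider round~$e$ of phase $\tau+1$, and put $\tau'=2\tau+\lfloor(e-1)/2\rfloor$. By induction and the table, voters outside~$X$ have count~$\tau$ or $\tau+1$. If~$e$ is odd, all voters in~$X$ have count~$\tau'$. If~$e$ is even, those approving the cell just read have count $\tau'+1$, and the rest have count~$\tau'$. Call a voter \emph{fresh} if it has count~$\tau'$ and lies in~$X$, or has count~$\tau$ and lies outside~$X$.

Every candidate has~$r$ supporters in~$X$ and three outside. As~$\Delta$ is strictly decreasing, its margin is at most $r\Delta(\tau')+3\Delta(\tau)$, with equality exactly when all its supporters are fresh.

A cell of a station before~$e$ has a supporter that is not fresh. For stations $1$--$4$ this is one of $u_1,\dots,u_7$. For station~5 it is $\mathsf G_0$ or $\mathsf G_1$, both of which have been used by round~6. A cell of station~$e$ has only fresh supporters exactly when its input agrees with the letters already read. Indeed, $X\setminus S_{i'}$ is disjoint from~$S_i$ exactly when $i'=i$; the voter $\mathsf A_{1-a'}$ differs from $\mathsf A_a$ exactly when $a'=a$, and likewise for $\mathsf B,\mathsf C,\mathsf G,\mathsf H$; and the remaining supporters are fresh in any case.

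The matching tape has a cell left, since at most~$\ell$ of its cells were deleted and fewer than~$\Phi$ were read. Its cells attain the upper bound, and later stations lose ties. So this tape is read. The six cells of the phase cover each voter in~$X$ twice and each other voter once, which completes the induction.\medskip

A \emph{success} is a phase that reads the success tape, and a \emph{failure} is one that reads the failure tape. By Claim~\ref{claim-phase}, the successes and failures together are exactly the phases belonging to openings.

$(\Rightarrow)$ Let $x^1\le\dots\le x^s$ be a solution, and put $x^0=0$. We edit only the clock. Call a command \emph{early} if its two phases read the clock letters $1,0$, and \emph{late} if they read $0,1$. Without edits, all commands are late. At the start of any command, one edit switches between these two modes from that command on: delete the next registered clock cell, or add the unregistered cell in front of it.

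For the block of commands $\load(i)$ in stage~$j$, let $y=d(x_i^j-x_i^{j-1})$, so that $0\le y\le dN$. If the block is entered in early mode, switch after~$y$ commands. Otherwise switch after $dN-y$ commands. Omit the switch if it would fall at the end of the block. Then exactly~$y$ commands of the block are early. In total we make at most $Ks=\ell$ edits.

A command $\load(i)$ reads~$R_i$ exactly when it is early, and every command $\step(i,g,h)$ reads~$R_i$ exactly once. Hence, in a test~$t$ of stage~$j$, the opening reads position $2Pt+dx_i^j$ of~$R_i$, and the third part reads position $2Pt+P+dx_i^j$. Exactly one of these two cells carries a~$1$. So each test reads exactly~$K$ cells of the counting tape, and they spell $10^{K-1}$. As~$x^j$ satisfies~$\Gamma_t$, the first of them is read in the opening. Each test therefore has exactly one success and $2K-1$ failures. In total there are~$T$ successes and $(2K-1)T$ failures, which achieves the goal in both the constructive and the destructive case.

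$(\Leftarrow)$ Suppose that the NDS instance has no solution, and consider any set of at most~$\ell$ edits. Deletions may now occur on all tapes. Every undeleted cell of the program is still read, since there are~$\Phi$ phases.

Call a command \emph{regular} if both its cells are present and its two phases read different clock letters. Charge each irregular command to an edit: a deleted cell of the command, an added clock cell read during it, or a deleted clock cell between the two it reads. Distinct commands are charged to distinct edits. A regular command $\step(i,g,h)$ reads~$R_i$ exactly once, an irregular one reads it at most twice, and $\load(i)$ reads it at most once.

Call a test \emph{clean} if all commands of its opening are regular, and no deleted cell of the counting tape lies between two cells of that tape read in its opening. At most~$\ell$ tests are not clean, and each of them has at most~$2K$ successes. The opening of a clean test reads at most~$K$ cells of the counting tape, at consecutive positions. So a clean test has at most one success.

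\begin{claim}\label{claim-sound}
There are a stage~$j$ and a clause of~$\mathcal C_j$ such that none of the~$\rho$ tests created for it is both clean and successful.
\end{claim}

\noindent\emph{Proof of Claim~\ref{claim-sound}.}
Let~$\lambda_i^j$ be the number of cells of~$R_i$ read by load commands in stages $1,\dots,j$. Then $0\le\lambda_i^1\le\dots\le\lambda_i^s\le sdN$. The position of a cell being read is the number of cells of its tape read earlier, plus the number of deleted cells in front of it. Thus the opening of a clean test~$t$ in stage~$j$ reads position $2Pt+y_{i,t}$ of~$R_i$, where
\[y_{i,t}=\lambda_i^j+\varepsilon_{i,t}.\]
The error $\varepsilon_{i,t}$ is a sum with one term in $\{-1,0,1\}$ for each earlier irregular step command for~$i$, and one term~$1$ for each deleted cell of~$R_i$ in front of that position. These terms belong to distinct edits, and each recurs unchanged in all later clean tests. Hence, for clean tests $t,t'$,
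\begin{equation}\label{eq-error}
|\varepsilon_{i,t}|\le\ell\qquad\text{and}\qquad|\varepsilon_{i,t}-\varepsilon_{i,t'}|\le\ell.
\end{equation}
In particular $dN-P<y_{i,t}<P$. The only ones of~$R_i$ strictly between positions $2Pt+dN-P$ and $2Pt+P$ are at the positions $2Pt+dx$ with $(i,x)\in\Gamma_t$.

If a clean test~$t$ of stage~$j$ has a success, its opening reads a~$1$ from some~$R_i$. So $y_{i,t}=dx$ for some $(i,x)\in\Gamma_t$. Call $(i,x)$ a \emph{witness} of stage~$j$. If $(i,x')$ is a witness of a stage $j'\ge j$, then $dx'\ge dx-\ell$ by~\eqref{eq-error}. Since $d>\ell$, we get $x'\ge x$. For $j'=j$, symmetry gives $x'=x$.

Let~$x_i^j$ be the largest~$x$ such that $(i,x)$ is a witness of one of the stages $1,\dots,j$, or~$0$ if there is none. Then $x^1\le\dots\le x^s$, and $x_i^j=x$ for every witness $(i,x)$ of stage~$j$. If the claim were false, these vectors would solve the NDS instance. This proves the claim.\medskip

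By Claim~\ref{claim-sound}, the number of successes is at most $(T-\rho)+2K\ell=T-\ell-1$. In the constructive case, reaching~$p$ takes at least $T-\ell$ successes, so~$p$ is not selected. In the destructive case, at least $2KT-\ell$ phases belong to openings, so there are at least $(2K-1)T+1$ failures, and~$p$ is selected. The chair fails in both cases.

\smallskip
All numbers in the construction are polynomially bounded, a subset of~$X$ takes $O(\log K)$ bits, and each letter is obtained by arithmetic and a lookup in the input. So the reduction runs in logarithmic space, and $m=|I|^{O(1)}$. Since~$n$ depends only on~$K$, Lemma~\ref{lem-nds} gives~(a). For $s=1$ we have $\ell=K$, which gives~(b). Finally, the minimality of~$r$ yields $\binom{2r}{r}\le4K$, so $2^n/\sqrt n=\Theta\big(\binom{2r}{r}\big)=\Theta(K)$. An algorithm as in~(c) would therefore solve NDS with $s=1$ in time $f'(K)|I|^{o(K)}$ for some computable~$f'$.
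\end{proof}

\subsection{Algorithms}

In all four problems, the chair decides for each candidate whether it is present. The initial status is free, and the opposite status either costs one edit or is forbidden. The algorithms below allow any set~$J$.

Remembering one candidate of each type would give an exponent of order~$2^n$. To match Theorem~\ref{thm-few}, we use that only an antichain of types competes at any time.

\begin{theorem}\label{thm-xp}
If $\omega$ is effective and $\Delta(i)>0$ for all~$i$, the four candidate control problems for \seq\ can be solved in time
\[2^{O(2^n)}\cdot m^{\binom{n}{\lfloor n/2\rfloor}+n+O(1)}.\]
For seqPAV they are in \xnlp\ with respect to~$n$.
\end{theorem}

\begin{proof}
We describe a nondeterministic procedure that guesses the edits while running the rule. Each of the~$2^n$ types is \emph{waiting}, \emph{open}, or \emph{finished}, and initially all are waiting. An open type has a \emph{head}, its first present, unselected candidate.

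To \emph{advance} a type, guess its next present candidate in~$\rhd$, make it the head, and declare the skipped candidates of that type absent. Alternatively, declare all its undecided candidates absent and mark the type finished. Reject if a decision is forbidden or the total cost exceeds~$\ell$.

Before each round, as long as some waiting type has all its proper supersets finished, open and advance it. Afterwards, every waiting type is a proper subset of an open type, because every inclusion-maximal unfinished type is open. Since~$\Delta$ is positive, a candidate of a waiting type has a strictly smaller margin than the head of such an open type. So the winner of the round is a head, however the undecided candidates are treated. Find it from the voters' counts and~$\rhd$, rejecting if there is no head. Update the counts and advance the winner's type.

After~$k$ rounds, accept if the number of selected distinguished candidates is~$|J|$ in the constructive case, or~$0$ in the destructive case. An accepting run yields a solution, by leaving undecided candidates in their initial status. Conversely, guessing according to a solution gives an accepting run.

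A type is opened only when all its proper supersets are finished, so the open types form an antichain. By Sperner's theorem there are at most $\binom{n}{\lfloor n/2\rfloor}$ heads. A configuration consists of the states of the types, the heads, the~$n$ counts, the round, the cost, and the number of selected distinguished candidates. Hence there are at most $3^{2^n}(m+1)^{\binom{n}{\lfloor n/2\rfloor}+n+3}$ configurations. The successors of each can be listed in time $2^{O(n)}m^{O(1)}$, and a graph search gives the stated bound.

A single run takes time $2^{O(n)}m^{O(1)}$, and a configuration has $O(2^n\log m)$ bits. Under PAV, a margin is a sum of at most~$n$ unit fractions with denominators at most~$m$, so margins can be compared with $O(n\log m)$ bits. This gives membership in \xnlp.
\end{proof}

\begin{corollary}\label{cor-pav}
The four candidate control problems for seqPAV are \xnlp-complete with respect to~$n$. They can be solved in time $f(n)\cdot m^{O(2^n/\sqrt n)}$ but, under ETH, not in time $f(n)\cdot m^{o(2^n/\sqrt n)}$ for any computable~$f$.
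\end{corollary}

A strictly decreasing nonnegative sequence is positive. So the two running time statements hold for every effective strictly concave~$\omega$.

The reduction of Theorem~\ref{thm-few} needs many rounds in which margins keep changing. Without them the problems become tractable.

\begin{theorem}\label{thm-fpt}
Let $\omega$ be effective. The four candidate control problems for \seq\ are \fpt\ with respect to $n+k$. If moreover~$\Delta$ is nonincreasing and $\Delta(q)=0$ for some $q\ge1$, as for seqABCCV, they are \fpt\ with respect to~$n$.
\end{theorem}

\begin{proof}
For the first statement, put $q=k$. Call a present candidate \emph{leading} if it is among the first~$q$ present candidates of its type. The \emph{signature} of an edited election lists the types of its leading candidates in the order~$\rhd$. It has length at most~$q2^n$, and it determines the run of the rule on the leading candidates alone.

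In the first case, only leading candidates are selected. Put $k'=k$, and \emph{mark} the positions of the winners in the signature.

In the second case, a nonleading candidate can be selected only after~$q$ candidates of its type, and then its margin is zero. So while the maximum margin is positive, the run agrees with the run on the leading candidates. Let $k'\le k$ be the number of these rounds, and mark the positions of their winners. If $k'<k$, all margins are zero in round $k'+1$, and they stay zero because~$\Delta$ is nonincreasing.

In both cases, $k'$ and the marks depend only on the signature. The committee consists of the marked candidates and the first $k-k'$ unmarked present candidates.

Enumerate all signatures, discarding those shorter than~$k$ in the first case. For each, scan the candidates in the order~$\rhd$ and decide their presence by dynamic programming. The state consists of the length of the matched prefix of the signature, the number of unmarked present candidates so far, and the cost. A candidate declared present is leading exactly when its type occurs fewer than~$q$ times in the matched prefix, and it must then match the next entry. The state therefore tells whether the candidate wins, and we discard transitions that violate the goal for a member of~$J$. Accept if the scan can end with the whole signature matched at cost at most~$\ell$. Each scan takes polynomial time, and the number of signatures depends only on~$n$ and~$q$.
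\end{proof}

\section{Concluding Remarks}

\subsection{Summary of Our Main Contribution}

With respect to the budget, one condition on the Thiele function, nonlinearity, makes all eight control problems \W{P}-hard. With respect to the number of votes, the two best-known sequential rules behave differently. Candidate control is \fpt\ for seqABCCV. For seqPAV it is \xnlp-complete, and its optimal exponent under ETH is $\Theta(2^n/\sqrt n)$.

\subsection{Future Research}

Theorem~\ref{thm-few} stores the instance in the tie-breaking order. Does hardness persist when candidates of the same type are consecutive in that order? For seqPAV and the parameter $n+\ell$, we know \W2-hardness and membership in both \W{P} and \xnlp, but not the exact class. Finally, we have not addressed Yang's question on the number of votes for nonsequential rules such as satisfaction approval voting, nor the question in~\cite{Yang23} on interval domains.

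\end{document}
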